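# Transient correlations and the mixing window of initially empty Jackson networks with concave service rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ergodic open Jackson networks with arbitrary routing and bounded, nondecreasing, concave service rates. This includes all stable networks of exponential single and multi-server nodes. The network starts empty, or in the steady state for smaller arrival rates. We prove that at every positive time its density with respect to the product form distribution is Lorentzian, which is a strong form of log-concavity. Consequently the transient distribution satisfies the Poincaré inequality of the product form with the same constants, and the covariance matrix of the queue lengths is dominated by the diagonal steady state covariance matrix. We deduce that the total variation distance to equilibrium falls from $1-\varepsilon$ to $\varepsilon$ within $C(\varepsilon)$ times the largest integrated autocorrelation time, uniformly in size, routing and loads. For initially empty networks with reversible routing and stationary mean queue lengths bounded away from zero, cutoff is equivalent to Peres' product condition. For unreliable networks, log-concavity given the environment holds under stalling and can fail under skipping.

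*AMS subject classification:* 60K25, 60J27, 60E15.

## 1 Introduction

In steady state the queues of an open Jackson network are independent [14]. Daduna and Szekli [8, 9] stress that this product form hides the dependence created by traveling customers. They compute the one step correlations of the stationary process and use them to compare spectral gaps and asymptotic variances. We study the same two issues, dependence over nodes and speed of convergence, for a network that has not yet reached steady state. The standard example is a system, or a simulation, which is switched on empty. How strongly can its queues be correlated while it fills up? How sharply defined is the end of its warm-up period?

With infinite server nodes the transient distribution is a product of Poisson distributions. When customers have to wait, there is no such formula. Convergence is known to be exponentially fast [10], and there are bounds for the relaxation time, the essential spectral radius and the spectral gap [3, 13, 18]; see [11] for closed networks. These results concern the rate as $t\to\infty$ and do not describe the joint distribution at a given time.

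We assume that the service rates are bounded, nondecreasing and concave, and that the network starts empty or in the steady state for smaller arrival rates. Our main results are the following. The first three hold for every routing matrix, reversible or not.

**(1)** The density $h_t$ of the queue length vector $X_t$ with respect to the product form is Lorentzian. That is, all matrices
$$\big[h_t(n+e_i)h_t(n+e_j)-h_t(n)h_t(n+e_i+e_j)\big]_{i,j}$$
are positive semidefinite (Theorem 3.3).

**(2)** The distribution of $X_t$ satisfies a Poincaré inequality with the constants of the isolated nodes in steady state. The variance of every linear function of $X_t$ is at most its product form value (Theorem 3.6).

**(3)** The total variation distance to equilibrium falls from $1-\varepsilon$ to $\varepsilon$ within time $700\,\tau/\varepsilon^3$ (Theorem 4.2). Here $\tau$ is the top eigenvalue of an explicit matrix indexed by the nodes. It is at most the largest integrated autocorrelation time of the stationary network, and hence at most the inverse spectral gap.

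**(4)** For initially empty networks with reversible routing and stationary mean queue lengths bounded away from zero, cutoff occurs if and only if the product of spectral gap and mixing time diverges (Theorem 4.3). For reversible single server networks with uniformly nondegenerate parameters, cutoff always occurs as the number of nodes grows (Corollary 4.5).

The closest relative of (1) is the preservation of the strong Rayleigh and Lorentzian properties by symmetric exclusion [4, 6]. The strong Rayleigh theory does not cover single server queues [17], and even log-concavity is not preserved by their dynamics. Our observation is that the Lorentzian property is preserved together with a linear inequality involving the routing matrix, and that the empty state satisfies both.

The closest relatives of (3) and (4) are the results of Salez [22] for reversible exclusion with reservoirs. They rest on negative dependence and on closed equations for the means, neither of which is available here. For closed mean field networks cutoff is proved in [19, 12]. The idea of deriving cutoff from a Poincaré inequality for the time $t$ distribution is due to Salez [23, 24] and to Pedrotti and Salez [20, 21]. We supply such an inequality for networks, uniformly in time, and treat non-reversible routing without symmetrizing it. Other borrowed tools are credited where they are used.

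Section 2 describes the networks and their time scales. Section 3 contains the results on transient distributions, and Section 4 applies them to convergence. Section 5 deals with unreliable nodes. The longer proofs are collected in Section 6.

**Notation and conventions.** We write $\mathbb N=\{0,1,\dots\}$, $\tilde J=\{1,\dots,J\}$ and $\tilde J_0=\tilde J\cup\{0\}$. The unit vectors of $\mathbb N^J$ are $e_1,\dots,e_J$, and $e_0=0$. We put $|n|=\sum_jn_j$,
$$S_jf(n)=f(n+e_j),\qquad \nabla_j=S_j-Id,\qquad \nabla f=(\nabla_jf)_{j\in\tilde J}.$$
For a matrix $W$ we write $W[x,y]=x^TWy$. Inequalities between vectors, and monotonicity on $\mathbb N^J$, are coordinatewise. The integral of $f$ under $\nu$ is $\nu(f)$, and $\langle f,g\rangle_\pi=\pi(fg)$.

## 2 Stochastic networks and their time scales

### 2.1 Jackson networks

Customers arrive from node $0$, the outside, in a Poisson stream of rate $\lambda>0$. They travel according to an irreducible stochastic matrix $R=[r_{ij}]_{i,j\in\tilde J_0}$. Node $j$ serves at rate $\mu_j(k)$ when it holds $k$ customers. Let $\eta$ solve the traffic equations $\eta R=\eta$, $\eta_0=\lambda$. Unless stated otherwise we make the following assumption.

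**Assumption 2.1 (Concave service rates).** Each $\mu_j$, $j\in\tilde J$, is bounded, with $\mu_j(0)=0$ and $\sup_k\mu_j(k)>\eta_j$, and
$$a_j(k):=\mu_j(k+1)-\mu_j(k)\ge0,\qquad b_j(k):=a_j(k+1)-a_j(k)\le0 .$$

A stable node with $s$ exponential servers, $\mu_j(k)=\mu_j\min(k,s)$, satisfies this assumption. For $s=1$ we speak of a *single server* with load $\rho_j=\eta_j/\mu_j$. As functions on $\mathbb N^J$, $a_j$ and $b_j$ are evaluated at $n_j$. We set $\mu_0\equiv\lambda$ and $a_0=b_0=0$.

The queue length process $X_t=(X_1(t),\dots,X_J(t))$ has the bounded generator
$$Qf(n)=\sum_{k\in\tilde J_0}\mu_k(n_k)\,B_kf(n-e_k),\qquad B_k=\sum_{l\in\tilde J_0}r_{kl}S_l-S_k, \tag{2.1}$$
where empty nodes contribute zero. Its stationary distribution is
$$\pi(n)=\prod_{j\in\tilde J}\pi_j(n_j),\qquad \mu_j(k+1)\pi_j(k+1)=\eta_j\pi_j(k). \tag{2.2}$$
Each $\pi_j$ is log-concave and has geometric tails. We denote its mean by $m_j$ and its variance by $\sigma_j^2$, and put $\Sigma=diag(\sigma_j^2)$. Since the rates are nondecreasing, the usual coupling shows that $X_t$ is stochastically increasing in its initial state and in the external arrival rates.

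### 2.2 One step correlations

Let $M=[\eta_i(\delta_{ij}-r_{ij})]_{i,j\in\tilde J}$. With $x_0=0$ we have
$$M[x,x]=\tfrac12\sum_{i,j\in\tilde J_0}\eta_ir_{ij}(x_i-x_j)^2>0\qquad(x\ne0). \tag{2.3}$$
Moreover $(M^{-1})_{ij}=G_{ij}/\eta_j\ge0$, where $G_{ij}$ is the mean number of visits to $j$ of a customer who starts at $i$.

We use the one step correlation formula of [8, 9] in the form
$$\langle f,Qg\rangle_\pi=\sum_{j\in\tilde J}\eta_j\,\pi(\nabla_jf\cdot B_jg)=-\pi\big(M[\nabla f,\nabla g]\big),\qquad f,g\in L^2(\pi). \tag{2.4}$$
To check it, note that (2.2) gives $\langle f,Qg\rangle_\pi=\sum_{k\in\tilde J_0}\eta_k\pi(S_kf\cdot B_kg)$, that $\sum_{k\in\tilde J_0}\eta_kB_k=0$, and that $\eta_jB_jg=-(M\nabla g)_j$.

By (2.4) the adjoint $Q^*$ generates the network with routing $r^*_{ij}=\eta_jr_{ji}/\eta_i$, for which $M$ becomes $M^T$. We write $B^*_j$ for the corresponding operators. The routing is *reversible* if $R^*=R$.

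Let $Q_j$ generate the birth-death process with birth rate $\eta_j$ and death rates $\mu_j(k)$, and let $\gamma_j$ be its spectral gap. The following one-dimensional facts are proved in Section 6.2.

**Lemma 2.2 (Isolated nodes).**

(i) We have $m_j\le\sigma_j^2$ and $\eta_j/\gamma_j\le\kappa\sigma_j^2$ with $\kappa=70$. For single servers $\kappa=4$ suffices.

(ii) For $0\le\theta<\gamma_j$ there is a positive nondecreasing function $g_j^\theta$ on $\mathbb N$ with $(a_j-Q_j)g^\theta_j=1+\theta g^\theta_j$. Moreover $\eta_j\pi_j(g_j^0)=\sigma_j^2$.

Part (i) and tensorization of the spectral gap [16] give
$$\mathrm{Var}_\pi(f)\le\kappa\,\pi\big(\Sigma[\nabla f,\nabla f]\big). \tag{2.5}$$
With $f$ ranging over the functions with $\pi(f)=0$ and $\pi(f^2)=1$, define
$$Gap(Q)=\inf_f\langle f,-Qf\rangle_\pi,\qquad t_{\rm cor}=\sup_f\int_0^\infty\langle f,e^{tQ}f\rangle_\pi\,dt .$$
The gap is positive by (2.3)–(2.5). The number $2t_{\rm cor}$ is the largest asymptotic variance of the time average of such an $f$. Finally let
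$$\tau=\max_{y\ne0}\frac{M^{-1}[y,y]}{\Sigma^{-1}[y,y]} . \tag{2.6}$$
This is the largest eigenvalue of the symmetric part of $[\sigma_iG_{ij}\sigma_j/\eta_j]_{i,j\in\tilde J}$.

**Proposition 2.3 (Comparison of time scales).** We have $\tau\le t_{\rm cor}\le1/Gap(Q)$. For reversible routing also $1/Gap(Q)\le\kappa\tau$.

*Proof.* For centered $f$ let $g=\int_0^\infty e^{tQ}f\,dt$, so that $-Qg=f$. Then $Gap(Q)\|g\|^2\le\langle f,g\rangle_\pi\le\|f\|\|g\|$, which gives the second inequality.

Now take $f=\sum_jy_j(n_j-m_j)/\sigma_j^2$ and $u=\pi(\nabla g)$. By (2.4), $y_i=\langle n_i,f\rangle_\pi=(Mu)_i$. Jensen's inequality gives
$$\langle f,g\rangle_\pi=\pi(M[\nabla g,\nabla g])\ge M[u,u]=M^{-1}[y,y].$$
As $\|f\|^2=\Sigma^{-1}[y,y]$, the first inequality follows.

For symmetric $M$, (2.6) implies $\Sigma[x,x]\le\tau M[x,x]$. The last claim then follows from (2.4) and (2.5), by the comparison argument of [8, 11]. ∎

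The first and last time scales can differ greatly. For $J$ identical nodes in series, $\tau$ is of order $J$ and $1/Gap(Q)$ is of order $J^2$.

### 2.3 Initial distributions

**Definition 2.4 (Start from below).** The network *starts from below* if $X_0$ has the stationary distribution of the same network with external arrival rates $\lambda'_j\in[0,\lambda r_{0j}]$, $j\in\tilde J$. The choice $\lambda'=0$ is the empty start.

We write $\nu_t$ for the distribution of $X_t$ and $h_t=\nu_t/\pi$ for its density. If $\eta'$ solves the traffic equations for $\lambda'$, then
$$h_t=e^{tQ^*}h_0,\qquad h_0(n)=h_0(0)\prod_{j\in\tilde J}(\eta_j'/\eta_j)^{n_j}. \tag{2.7}$$
We have $h_t\le1/\pi(0)$, and $h_t>0$ for $t>0$.

## 3 Transient correlations

The proofs of Propositions 3.2 and 3.5 are given in Section 6.

### 3.1 Log-concavity

Call a symmetric matrix $W=[W_{ij}]_{i,j\in\tilde J_0}$ with positive entries *hyperbolic* if it has exactly one positive eigenvalue. Equivalently, the Schur complement of $W_{00}$ is negative semidefinite. A hyperbolic matrix satisfies the reverse Cauchy–Schwarz inequality
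$$W[x,x]\,W[y,y]\le W[x,y]^2\qquad\text{for all }x\text{ and all }y\ge0. \tag{3.1}$$

**Definition 3.1.** A function $f:\mathbb N^J\to(0,\infty)$ is *Lorentzian* if
$$W_f(n)=[f(n+e_i+e_j)]_{i,j\in\tilde J_0}$$
is hyperbolic for every $n$. Equivalently, for every $n$,
$$\big[f(n+e_i)f(n+e_j)-f(n)f(n+e_i+e_j)\big]_{i,j\in\tilde J}\quad\text{is positive semidefinite.} \tag{3.2}$$

This is the signature condition of Brändén and Huh [6] (see also [1]) for the series $\sum_nf(n)x^n/n!$, with node $0$ as homogenizing index. It passes to positive pointwise limits. The first term in (3.2) is the matrix $W^{f,f}$ through which [9] expresses differences of one step correlations.

**Proposition 3.2 (Invariance).** Let $Q$ be given by (2.1), with any stochastic matrix $R$, any $\lambda\ge0$, and bounded nondecreasing concave rates with $\mu_j(0)=0$. Irreducibility and stability are not required. Let $\mathcal K$ be the set of bounded Lorentzian functions $f$ with $B_jf\ge0$ for all $j\in\tilde J$. Then $e^{tQ}\mathcal K\subseteq\mathcal K$ for all $t\ge0$.

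**Theorem 3.3 (Log-concavity of the transient density).** Under Assumption 2.1, let the network start from below. Then for every $t>0$ the density $h_t$ is Lorentzian and nonincreasing, and $B_j^*h_t\ge0$ for all $j\in\tilde J$.

*Proof.* Suppose first that all $\eta_j'>0$. By (2.7) the matrix $W_{h_0}(n)$ has positive entries and rank one. By the traffic equations for $\eta'$,
$$\eta_jB_j^*h_0=\Big(\lambda r_{0j}+\sum_{i\in\tilde J}\eta_i'r_{ij}-\eta_j'\Big)h_0=(\lambda r_{0j}-\lambda_j')\,h_0\ge0 .$$
So Proposition 3.2 applies to $Q^*$ and $h_0$. In general, replace $\lambda_j'$ by $(1-\delta)\lambda_j'+\delta\lambda r_{0j}$ and let $\delta\downarrow0$, using bounded convergence. Finally, $-M^T\nabla h_t=(\eta_jB_j^*h_t)_j\ge0$, and $M^{-1}$ has nonnegative entries. Hence $\nabla h_t\le0$. ∎

**Corollary 3.4 (Queue lengths and departures).** In the setting of Theorem 3.3, let $t>0$.

(i) The sequence $P(X_j(t)=k)/\pi_j(k)$, $k\in\mathbb N$, is nonincreasing and log-concave. In particular every queue length has a log-concave distribution.

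(ii) For the empty start, let $N_t$ count the customers who have left the network after service by time $t$. Then $k!\,P(N_t=k)$ is log-concave, and $\mathrm{Var}\,N_t\le EN_t$.

*Proof.* (i) Consider an auxiliary network in which node $j$ has neither arrivals nor services, and every other node $i$ is an isolated queue with generator $Q_i$. Here $r_{i0}=1$ and $B_i=-\nabla_i$ for all $i\in\tilde J$, so $h_t$ belongs to the set $\mathcal K$ of this network. Under its semigroup, $h_t$ converges pointwise to $n\mapsto P(X_j(t)=n_j)/\pi_j(n_j)$. By Proposition 3.2 this limit is nonincreasing and satisfies (3.2).

(ii) Let departing customers pass through one more node, with service rates $\min(k,K^2)/K$, where $K>\lambda$ is an integer. Its queue length $\xi_K$ at time $t$ tends to $N_t$ in distribution as $K\to\infty$. By (i), $k!\,P(\xi_K=k)$ is log-concave on $\{0,\dots,K^2\}$, which gives the first claim. Thus $\phi(k)=(k+1)P(N_t=k+1)/P(N_t=k)$ is nonincreasing, and
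$$EN_t(N_t-1)=EN_t\phi(N_t)\le EN_t\,E\phi(N_t)=(EN_t)^2.\qquad∎$$

### 3.2 Comparison with the product form

**Proposition 3.5 (Weighted variance inequality).** Let $\nu=h\pi$ be a probability distribution with $h$ Lorentzian and nonincreasing, and put $\beta_j=\eta_jS_jh/h$. For $0\le\theta_j<\gamma_j$ and $F\in L^2(\nu)$,
$$\mathrm{Var}_\nu(F)\le\sum_{j\in\tilde J}\nu\left(\frac{\beta_j\,(\nabla_jF)^2}{\theta_j+1/g_j^{\theta_j}(n_j)}\right).$$

**Theorem 3.6 (Poincaré inequality and covariance bound).** Under Assumption 2.1, let the network start from below, and let $t>0$.

(i) For every $F\in L^2(\nu_t)$,
$$\mathrm{Var}\,F(X_t)\le\sum_{j\in\tilde J}\frac1{\gamma_j}\,E\Big[\mu_j(X_j(t))\big(F(X_t)-F(X_t-e_j)\big)^2\Big]=\sum_{j\in\tilde J}\frac{\eta_j}{\gamma_j}\,\pi\big(S_jh_t\,(\nabla_jF)^2\big).$$

(ii) For every $c\in\mathbb R^J$,
$$\mathrm{Var}\Big(\sum_jc_jX_j(t)\Big)\le\sum_jc_j^2\sigma_j^2 .$$

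*Proof.* By Theorem 3.3 we may apply Proposition 3.5 to $\nu_t$. For (i), let $\theta_j\uparrow\gamma_j$ and use (2.2). For (ii), take $\theta_j=0$ and use $\beta_j\le\eta_j$. The marginal density of $n_j$ is nonincreasing and $g_j^0$ is nondecreasing, so $\eta_j\nu_t(g_j^0(n_j))\le\eta_j\pi_j(g_j^0)=\sigma_j^2$. ∎

The constants depend on the routing only through $\eta$. They are optimal for every network, since $\nu_t\to\pi$.

Part (ii) limits transient correlations, however large the network is. The eigenvalues of $A=\Sigma^{-1/2}\mathrm{Cov}(X_t)\Sigma^{-1/2}$ lie in $[0,1]$, so $(A^2)_{ii}\le A_{ii}$. Hence for every node $i$,
$$\sum_{j\ne i}\frac{\mathrm{Cov}(X_i(t),X_j(t))^2}{\sigma_i^2\sigma_j^2}\le A_{ii}(1-A_{ii})\le\frac14 .$$

**Remark 3.7.** Concavity cannot simply be dropped from Theorem 3.3. For one initially empty queue without feedback, $h_t(k)/h_t(0)\sim\mu(1)\cdots\mu(k)\,t^k/k!$ as $t\downarrow0$. This violates (3.2) if $\mu(2)>2\mu(1)$.

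## 4 Applications

For the given initial distribution put
$$d(t)=\sup_A|\nu_t(A)-\pi(A)|,\qquad t_{\rm mix}(\varepsilon)=\min\{t\ge0:d(t)\le\varepsilon\}.$$
We do not maximize over initial states. With bounded service rates that maximum would be infinite.

### 4.1 The mixing window

For non-symmetric $M$, the ratio $\Sigma[w,w]/M[w,w]$ can be much larger than $\tau$. This does not happen for the vectors supplied by Theorem 3.3.

**Lemma 4.1.** If $w\ge0$ and $M^Tw\ge0$, then $\Sigma[w,w]\le4\tau M[w,w]$.

*Proof.* Put $x=2\tau w$, $y=M^{-1}\Sigma w$, $p=(x-y)^+$, $q=(y-x)^+$ and $v=\min(x,y)=x-p=y-q$. From $M^Tx\ge0$, $v\le x$ and (2.3) we get
$$M[x,x]\ge M[x,v]=M[v,v]+M[p,v]\ge M[p,y]-M[p,q].$$
The vectors $p,q\ge0$ have disjoint supports, and $M$ is nonpositive off the diagonal. So $M[p,q]\le0$. By (2.6),
$$M[p,y]=p^T\Sigma w\ge(x-y)^T\Sigma w=2\tau\Sigma[w,w]-M^{-1}[\Sigma w,\Sigma w]\ge\tau\Sigma[w,w].$$
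Thus $4\tau^2M[w,w]\ge\tau\Sigma[w,w]$. ∎

**Theorem 4.2 (Width of the mixing window).** Under Assumption 2.1, with arbitrary routing, let the network start from below. For $0<\varepsilon<1/2$,
$$t_{\rm mix}(\varepsilon)-t_{\rm mix}(1-\varepsilon)\le\frac{10\kappa\,\tau}{\varepsilon^3}\le\frac{10\kappa\,t_{\rm cor}}{\varepsilon^3}\le\frac{10\kappa}{\varepsilon^3\,Gap(Q)} .$$
Here $\kappa=70$, and $\kappa=4$ if all nodes are single servers.

*Proof.* We follow the entropy and varentropy scheme of [23, 24]. For $t>0$ write $h=h_t$ and $\nu=\nu_t$, and put
$$H=\nu(\log h),\qquad V=\mathrm{Var}_\nu(\log h),\qquad z_j=S_jh/h\in(0,1],\qquad w_j=1-z_j .$$

The reversed network can be emptied from state $n$ in at most $J|n|$ jumps, whose rates are bounded below. Hence $|\log h_t(n)|\le C(1+|n|)^2$, locally uniformly in $t>0$. This justifies differentiating $H$ termwise and applying (2.4) to $Q^*$. Since $\eta_jB_j^*h=h\,(M^Tw)_j\ge0$ and $-\log z_j\ge w_j$, we obtain
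$$-H'=-\langle\log h,Q^*h\rangle_\pi=\nu\Big(\sum_j(-\log z_j)(M^Tw)_j\Big)\ge\nu(M[w,w]). \tag{4.1}$$
With $\tau'=4\kappa\tau$, Lemma 4.1 gives $\kappa\,\nu(\Sigma[w,w])\le-\tau'H'$.

We use this bound twice. By Theorem 3.6(i) and $z\log^2z\le(1-z)^2$,
$$V\le\kappa\sum_j\sigma_j^2\,\nu(z_j\log^2z_j)\le-\tau'H'. \tag{4.2}$$
By Cauchy–Schwarz, $d(t)^2\le1-\pi(\sqrt h)^2=\mathrm{Var}_\pi(\sqrt h)$. So (2.5) yields
$$d(t)^2\le\kappa\sum_j\sigma_j^2\,\nu\big((1-\sqrt{z_j})^2\big)\le-\tau'H'. \tag{4.3}$$
We also need the reverse Pinsker inequality of [23]. With $\phi=\min(1,1/h)$ we have $\nu(\phi)=1-d(t)$, so
$$(1-d(t))H=\nu(\phi\log h)+\nu\big(\phi\,(H-\log h)\big)\le1+\sqrt V. \tag{4.4}$$

Let $t_0=t_{\rm mix}(1-\varepsilon)$. If $t>t_0$ and $H(t)\ge2/\varepsilon$, then (4.4) gives $\sqrt V\ge\varepsilon H/2$, and (4.2) gives $(1/H)'\ge\varepsilon^2/(4\tau')$. As $H$ is nonincreasing, it follows that $H(t_1)\le2/\varepsilon$ at $t_1=t_0+2\tau'/\varepsilon$.

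As long as $d(t)>\varepsilon$, (4.3) gives $H'<-\varepsilon^2/\tau'$. Since $H\ge0$, we conclude that $t_{\rm mix}(\varepsilon)\le t_1+2\tau'/\varepsilon^3$. Finally $2/\varepsilon+2/\varepsilon^3\le5/(2\varepsilon^3)$. The other two inequalities follow from Proposition 2.3. ∎

### 4.2 Cutoff

A sequence of networks has *cutoff* if $t_{\rm mix}(\varepsilon)/t_{\rm mix}(1-\varepsilon)\to1$ for every $\varepsilon\in(0,1/2)$. Peres proposed the *product condition* $Gap(Q)\,t_{\rm mix}(1/2)\to\infty$ as a criterion. For general reversible chains it is not sufficient; see [22].

For reversible routing, the Perron–Frobenius theorem provides a vector $\psi\ge0$ with
$$\tau M\psi=\Sigma\psi,\qquad\Sigma[\psi,\psi]=1. \tag{4.5}$$

**Theorem 4.3 (Cutoff and the product condition).** Consider a sequence of networks satisfying Assumption 2.1.

(i) If they start from below and $t_{\rm mix}(1/2)/\tau\to\infty$, there is cutoff. In particular the product condition implies cutoff, for arbitrary routing.

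(ii) Suppose that they start empty, have reversible routing, and that all $m_j$ are at least a fixed $m_*>0$. Then there is cutoff if and only if the product condition holds.

*Proof.* Part (i) follows from Theorem 4.2. It remains to prove necessity in (ii).

Let $f=\sum_j\psi_j(m_j-n_j)$. Then $\pi(f^2)=1$ and $\langle f,-Qf\rangle_\pi=1/\tau$. Applying (2.5) to $(n_j-m_j)^2$ and using $\sigma_j^2\ge m_*$, we find
$$\pi((n_j-m_j)^4)\le K\sigma_j^4,\qquad K=1+4\kappa+\kappa/m_* .$$
By independence $\pi(f^4)\le K$.

Let $\tilde f$ be $f$ truncated at $\pm2\sqrt K$. Then $\|f-\tilde f\|\le1/2$, so $\mathrm{Var}_\pi(\tilde f)\ge1/4$. The function $g=(\tilde f-\pi(\tilde f))/(4\sqrt K)$ is nonincreasing and centered. Since truncation does not increase the Dirichlet form,
$$|g|\le1,\qquad\|g\|^2\ge\frac1{64K},\qquad\langle g,-Qg\rangle_\pi\le\frac4\tau\|g\|^2 .$$
By stochastic monotonicity $e^{tQ}g$ is largest at $0$. The spectral theorem and Jensen's inequality now give
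$$2d(t)\ge e^{tQ}g(0)\ge\pi\big((1+g)\,e^{tQ}g\big)=\langle g,e^{tQ}g\rangle_\pi\ge\frac{e^{-4t/\tau}}{64K}.$$
So $t_{\rm mix}(\varepsilon)\ge\frac\tau4\log\frac1{128K\varepsilon}$ for every $\varepsilon$. Under cutoff this forces $t_{\rm mix}(1/2)/\tau\to\infty$. Proposition 2.3 turns this into the product condition. ∎

### 4.3 Networks of single servers

We now estimate the mixing time itself when all nodes are single servers. Let the network start from below. For a vector $c\ge0$ put
$$D_c(t)=\sum_jc_j\big(m_j-EX_j(t)\big).$$
Theorem 3.6(ii) and Chebyshev's inequality, under both $\nu_t$ and $\pi$, give
$$d(t)\ge1-8\,\Sigma[c,c]/D_c(t)^2. \tag{4.6}$$

Let $\bar w_j=-\pi(\nabla_jh_t)\in[0,1]$, so that $p_j:=P(X_j(t)\ge1)=\rho_j(1-\bar w_j)$. By Corollary 3.4(i), $X_j(t)$ has nondecreasing hazard rate. Hence $P(X_j(t)\ge k)\le p_j^k$ and $EX_j(t)\le p_j/(1-p_j)$. This and (2.4) give
$$m_j-EX_j(t)\ge\frac{\sigma_j^2\bar w_j}{1+m_j\bar w_j},\qquad -D_c'(t)=\sum_j\bar w_j\,(Mc)_j. \tag{4.7}$$

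**Proposition 4.4 (Bounds for the mixing time).** Consider an initially empty ergodic network of single servers with reversible routing. With $\psi$ from (4.5), put
$$\Lambda=\Big(\sum_j\sigma_j^2\psi_j\Big)^2,\qquad\chi=\max_j\sigma_j^2G_{jj}/\eta_j,\qquad m^*=\max_jm_j .$$
Then for $0<\delta\le1$,
$$\frac{\tau}{2(1+\delta m^*)}\log\frac{\delta^2\Lambda}{16(1+\delta m^*)^2}\le t_{\rm mix}(1/2)\le\frac{(\sqrt\tau+2\sqrt\chi)^2}2\,\log^+\Big(2\sum_jm_j\Big).$$

*Proof.* The upper bound is proved in Section 6.4. For the lower bound, first start from $\lambda_j'=(1-\delta)\lambda r_{0j}$. Then $\bar w_j=\delta$ at time $0$, and $\bar w_j\le\delta$ at all times by stochastic monotonicity. By (4.5) and (4.7), $-D_\psi'\le(1+\delta m^*)D_\psi/\tau$, and so
$$D_\psi(t)\ge\frac{\delta\sqrt\Lambda}{1+\delta m^*}\,e^{-(1+\delta m^*)t/\tau}.$$
For the empty start $D_\psi(t)$ is at least as large. Now apply (4.6). ∎

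**Corollary 4.5 (Cutoff in large networks).** Consider initially empty networks of single servers with $J\to\infty$. Suppose that all loads lie in a fixed compact subset of $(0,1)$, and all service rates in a fixed compact subset of $(0,\infty)$. Each of the following conditions implies cutoff.

(i) $\tau=o(\log J)$. This holds for arbitrary routing if all exit probabilities $r_{j0}$, $j\in\tilde J$, are bounded away from zero.

(ii) The routing is reversible, and the nonzero $r_{ij}$, $i\in\tilde J$, $j\in\tilde J_0$, are bounded away from zero.

*Proof.* Below, $C$ denotes constants which are uniform along the sequence.

(i) Take $c=(1,\dots,1)$, so that $(Mc)_j=\eta_jr_{j0}$. By (4.7), $-D_c'\le CD_c$, hence $D_c(t)\ge Je^{-Ct}/C$. By (4.6), $t_{\rm mix}(1/2)\ge C^{-1}\log J-C$, and Theorem 4.3(i) applies. If the exit probabilities are bounded below, (2.3) gives $M[x,x]\ge\|x\|^2/C$, so $\tau$ is bounded.

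(ii) By (i) and passage to subsequences we may assume $\tau\to\infty$. Put $\psi_0=0$ and $\psi^*=\max_j\psi_j$. The normalization in (4.5) gives $\sum_j\psi_j\ge1/(C\psi^*)$.

Since $M[\psi,\psi]=1/\tau$, (2.3) shows that $|\psi_i-\psi_j|\le C/\sqrt\tau$ whenever $i\in\tilde J$ and $r_{ij}>0$. Summing $\psi$ along a self-avoiding route from a maximizing node to $0$ gives $\sum_j\psi_j\ge(\psi^*)^2\sqrt\tau/C$. The two bounds together yield $(\sum_j\psi_j)^3\ge\sqrt\tau/C$. So $\Lambda\to\infty$, and Proposition 4.4 with $\delta=1$ gives $t_{\rm mix}(1/2)/\tau\to\infty$. ∎

**Example 4.6 (Lattices).** Fix a dimension $q\ge1$ and a load $\rho\in(0,1)$. Place a unit rate server at each point of $\{1,\dots,L\}^q$. Customers move as simple random walks and leave when they step out of the box. External arrivals at $j$ have rate $\rho r_{j0}$, so all $\eta_j$ equal $\rho$. This is the constant rate zero-range process with reservoirs.

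Here $1/\tau=(1-\rho)^2\big(1-\cos\frac{\pi}{L+1}\big)$, with $\pi$ the usual constant, and $\psi$ is a product of sines. Both $\Lambda$ and $\sum_jm_j$ are of order $L^q$. Projecting the walk on one coordinate gives $\chi=O(L)=o(\tau)$. Proposition 4.4 with $\delta=1/\log L$, together with Theorem 4.2, shows that from the empty state
$$t_{\rm mix}(\varepsilon)\sim\frac{q\,L^2\log L}{\pi^2(1-\rho)^2}\qquad(L\to\infty)$$
for every $\varepsilon\in(0,1)$, with a window of width $O(L^2)$.

## 5 Networks with unreliable nodes

In [9] a reversible Markov process $Y$ records the set of nodes under repair. Denote its generator by $Q^Y$ and its stationary distribution by $\hat\pi$. Under *stalling*, the whole network stops while any node is down. Under *skipping*, customers pass over nodes which are down. Both schemes give $(Y,X)$ the steady state $\hat\pi\otimes\pi$. They differ with respect to Theorem 3.3.

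**Proposition 5.1 (Stalling).** Under Assumption 2.1, consider an initially empty network with stalling and a stationary environment. Let $U_t$ be the time in $[0,t]$ during which all nodes are up.

(i) Conditionally on the path of $Y$, the conclusions of Theorems 3.3 and 3.6 hold whenever $U_t>0$.

(ii) Suppose that along a sequence the reliable networks have cutoff, and that $T=t_{\rm mix}(1/2)$ satisfies $T\,Gap(Q^Y)\to\infty$. Then $(Y,X)$ has cutoff at time $T/\hat\pi(\emptyset)$.

*Proof.* Given $Y$, the distribution of $X_t$ is $\nu_{U_t}$. This proves (i).

Let $\tilde d(t)$ be the distance of $(Y_t,X_t)$ to equilibrium. For $u>0$,
$$d(u)-P(U_t>u)\le\tilde d(t)\le E\,d(U_t)\le d(u)+P(U_t<u).$$
For the lower bound use the set $\{h_u\ge1\}$. It is decreasing, so its probability under $\nu_s$ is nonincreasing in $s$. With $p=\hat\pi(\emptyset)$ we have $EU_t=pt$ and $\mathrm{Var}\,U_t\le2pt/Gap(Q^Y)$. Take $t=(1\pm2\delta)T/p$ and $u=(1\pm\delta)T$, and apply Chebyshev's inequality. ∎

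**Example 5.2 (Skipping).** Take two initially empty single servers in series. Condition on node 1 being down during $[0,s]$ and up afterwards, with node 2 always up. As $s\to\infty$, the density at time $s$ tends to $1_{\{n_1=0\}}/\pi_1(0)$. A time $u$ later this limit has evolved into a density $h$ with
$$\pi_1(0)\,h(0,k)=1-\mu_2u\,1_{\{k\ge1\}}+O(u^2).$$
For small $u$ we get $h(0,1)^2<h(0,0)h(0,2)$. So for large $s$ the conditional density at time $s+u$ is not Lorentzian.

We leave open whether a bound like Theorem 4.2 holds under skipping. For reliable networks we also leave open whether the covariances of distinct queues are always nonpositive.

## 6 Proofs

### 6.1 Proof of Proposition 3.2

We need the cubic case of a known closure property of Lorentzian polynomials [6, 1]. The short proof is the Bochner argument of Shenfeld and van Handel [25].

**Lemma 6.1.** Let $[T_{ijp}]_{i,j,p\in\tilde J_0}$ be a symmetric array of positive numbers whose slices $T_p=[T_{ijp}]_{i,j}$ are hyperbolic. Then $W=\sum_py_pT_p$ is hyperbolic for every nonzero $y\ge0$.

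*Proof.* By continuity we may assume that all $y_p>0$. By symmetry $(Wx)_p=T_p[x,y]$. Let $D=diag(T_p[y,y]/y_p)$ and $A=D^{-1}W$. Then $A$ is self-adjoint for the inner product $D[\cdot,\cdot]$, has positive entries, and satisfies $Ay=y$. By the Perron–Frobenius theorem, $1$ is its largest eigenvalue and is simple. By (3.1),
$$D[Ax,Ax]=\sum_py_p\frac{T_p[x,y]^2}{T_p[y,y]}\ge\sum_py_pT_p[x,x]=D[x,Ax].$$
Thus every eigenvalue $\theta$ satisfies $\theta^2\ge\theta$, and all the other eigenvalues are nonpositive. The claim follows from Sylvester's law of inertia. ∎

Direct substitution in (2.1) gives, for $i,j\in\tilde J_0$,
$$S_iQ=QS_i+a_iB_i, \tag{6.1}$$
$$S_iS_jQ=QS_iS_j+a_iB_iS_j+a_jB_jS_i+\delta_{ij}\,b_iB_iS_i . \tag{6.2}$$
For $i=j$ we have used $\mu_i(k+2)-\mu_i(k)=2a_i(k)+b_i(k)$.

*Step 1: the linear inequalities.* Let $f\in\mathcal K$. By (6.1) the functions $v_i=B_ie^{tQ}f$, $i\in\tilde J$, solve
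$$\partial_tv_i=Qv_i+\sum_{l\in\tilde J}r_{il}a_lv_l-a_iv_i .$$
The right side is a bounded operator on bounded functions on $\tilde J\times\mathbb N^J$, with nonnegative off-diagonal entries. Hence $v_i\ge0$ at all times.

*Step 2: arrivals.* Write $Q=\lambda B_0+Q^s$, where $Q^s$ is the generator with $\lambda=0$. For $\delta\lambda\le1$ we have $Id+\delta\lambda B_0=\sum_py_pS_p$ with a probability vector $y$. This operator commutes with every $B_j$. It preserves the Lorentzian property by Lemma 6.1, applied to $T_{ijp}=f(n+e_i+e_j+e_p)$. So it preserves $\mathcal K$. By the Lie product formula,
$$e^{tQ}=\lim_{k\to\infty}\Big(\big(Id+\tfrac tk\lambda B_0\big)\,e^{tQ^s/k}\Big)^k$$
in operator norm, and $e^{tQ}f$ is positive. It therefore suffices to treat $Q^s$.

*Step 3: services.* Let $f\in\mathcal K$, $f_t=e^{tQ^s}f$ and $W_t=W_{f_t}$. By Step 1 with $\lambda=0$ we have $B_jf_t\ge0$ for $j\in\tilde J$. Fix $L\in\mathbb N$ and $t_*>0$. For $t\le t_*$ and $|n|\le L+2$, the values $f_t(n)$ lie between two positive constants.

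Let $\varepsilon(t)=\varepsilon_0e^{Kt}$, where $K$ is chosen below and $0<\varepsilon_0\le e^{-Kt_*}$. Define
$$\tilde W_t(n)=[c_{ij}\,f_t(n+e_i+e_j)]_{i,j\in\tilde J_0},\qquad c_{ij}=\begin{cases}e^{-\varepsilon(t)}&\text{if }i=j\ne0,\\1&\text{otherwise.}\end{cases}$$
The constants in the terms $O(\varepsilon)$ below, and the constants $c,C>0$, do not depend on $K$ or $\varepsilon_0$.

At time $0$ the Schur complement of the entry $(0,0)$ in $\tilde W_0(n)$ is negative definite. We claim that for large $K$ this remains true for all $t\le t_*$ and $|n|\le L$.

Otherwise let $t>0$ be the first time at which it fails for one of these finitely many states, say $n$. Up to and including time $t$, all $\tilde W_s(n')$ with $|n'|\le L$ are hyperbolic. Moreover $\tilde W_t(n)x=0$ for some unit vector $x$. Put $\varphi(s)=\tilde W_s(n)[x,x]$. Then $\varphi(t)=0$, and for $s<t$, (3.1) gives
$$\varphi(s)\le(\tilde W_s(n)x)_0^2/f_s(n).$$
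The right side vanishes to second order at $s=t$. Therefore
$$\varphi'(t)\ge0. \tag{6.3}$$

We now compute this derivative, omitting the index $t$. By (6.2),
$$\begin{aligned}\varphi'(t)={}&-K\varepsilon\sum_{i\in\tilde J}\tilde W(n)_{ii}\,x_i^2+\sum_{k\in\tilde J,\,l\in\tilde J_0}\mu_k(n_k)r_{kl}\big(W(n-e_k+e_l)-W(n)\big)[x,x]\\&+2\sum_{i\in\tilde J}a_ix_i\big((R-Id)W(n)x\big)_i+\sum_{i\in\tilde J}b_i\,B_if(n+e_i)\,x_i^2+O(\varepsilon).\end{aligned} \tag{6.4}$$
Row $0$ of $\tilde W(n)x=0$ bounds $|x_0|$ by a constant multiple of $\sum_{i\in\tilde J}|x_i|$. So the first term is at most $-cK\varepsilon$. We have $W(n)x=O(\varepsilon)$, so the third sum and the terms $W(n)[x,x]$ are $O(\varepsilon)$. The fourth sum is nonpositive, because $b_i\le0\le B_if$. This is where concavity and the linear inequalities enter.

It remains to bound $W(n-e_k+e_l)[x,x]$ when $n_k\ge1$. Let $n'=n-e_k$ and consider the symmetric array
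$$T_{ijp}=c_{ij}c_{ip}c_{jp}\,f(n'+e_i+e_j+e_p).$$
Its slices are $T_p=D_p\tilde W(n'+e_p)D_p$, with $D_p=diag(c_{ip}:i\in\tilde J_0)$. They are hyperbolic, since $|n'+e_p|\le L$. The vector $x'=D_k^{-1}x$ satisfies $T_kx'=0$. By Lemma 6.1, $T_k+\delta T_l$ is hyperbolic for $\delta>0$, so (3.1) gives
$$\delta\,T_l[x',x']\,(T_k+\delta T_l)_{00}\le\delta^2\,(T_lx')_0^2 .$$
Dividing by $\delta$ and letting $\delta\downarrow0$, we find $T_l[x',x']\le0$. Also $W(n-e_k+e_l)[x,x]=T_l[x',x']+O(\varepsilon)$.

Altogether (6.4) yields $\varphi'(t)\le(C-cK)\varepsilon$. For $K>C/c$ this contradicts (6.3), which proves the claim. Letting $\varepsilon_0\downarrow0$ shows that $W_t(n)$ is hyperbolic for $t\le t_*$ and $|n|\le L$. As $t_*$ and $L$ were arbitrary, $f_t\in\mathcal K$ for all $t$. ∎

### 6.2 Proof of Lemma 2.2

We omit the index $j$.

(i) By (2.2), $\sum_k\mu(k)\pi(k)=\eta$ and $\sum_kk\mu(k)\pi(k)=\eta(m+1)$. By concavity $\mu(k)/k$ is nonincreasing, so it is negatively correlated with $k$ under the distribution $k\pi(k)/m$. This reads $m(m+1)\le\sum_kk^2\pi(k)$, that is, $m\le\sigma^2$.

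For a single server it is classical that $\gamma=(\sqrt\mu-\sqrt\eta)^2$. Thus $\eta/\gamma=(1+\sqrt\rho)^2\sigma^2\le4\sigma^2$.

In general we use a Cheeger argument. Let $\Pi$ be the distribution function of $\pi$, let $k_0$ be a median, and put
$$c=\sup_k\min\{\Pi(k),1-\Pi(k)\}/\pi(k).$$
If $f\in L^2(\pi)$ and $f(k_0)=0$, summing increments outward from $k_0$ gives
$$\|f\|^2\le c\,\pi(|\nabla(f^2)|)\le c\,(2\|f\|\|\nabla f\|+\|\nabla f\|^2).$$
Hence $\|f\|^2\le(4c^2+2c)\|\nabla f\|^2$, and so $\eta/\gamma\le4c^2+2c$.

The polygon through $(0,0)$ and the points $(\Pi(k),\pi(k))$ ends at $(1,0)$. Its slopes are $1-\mu(k)/\eta$, so it is concave. This implies $c\le1/\max_k\pi(k)$. A probability density on $\mathbb R$ bounded by $b$ has variance at least $1/(12b^2)$. Applying this to the convolution of $\pi$ with the uniform distribution on $[0,1]$ gives $c^2\le1+12\sigma^2$. For $\sigma^2\ge1/2$ we conclude that $\eta/\gamma\le5(1+12\sigma^2)\le70\sigma^2$.

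For $\sigma^2<1/2$ we use that $(1-\Pi(k))/\pi(k)$ is nonincreasing and that $1-\pi(0)\le m\le\sigma^2$. Then $c\le(1-\pi(0))/\pi(0)\le2\sigma^2<1$, and $\eta/\gamma\le12\sigma^2$.

(ii) We use the intertwining relation $\nabla Q=(Q-a)\nabla$ for birth-death processes; see [7]. Let $(\xi_t)$ be the birth-death process, and let $\iota(k)=k-m$. Then
$$s_t(k):=\nabla e^{tQ}\iota(k)=e^{t(Q-a)}1(k)=E_k\exp\Big(-\int_0^ta(\xi_u)\,du\Big).$$
This is positive. It is nondecreasing in $k$, because $(\xi_t)$ can be coupled monotonically in its initial state and $a$ is nonincreasing.

Let $\omega$ be the spectral measure of $\iota$ for $-Q$. It has mass $\sigma^2$ and is carried by $[\gamma,\infty)$, and
$$\eta\,\pi(s_t)=\langle\iota,-Qe^{tQ}\iota\rangle_\pi=\int xe^{-xt}\,\omega(dx).$$
So $g^\theta=\int_0^\infty e^{\theta t}s_t\,dt$ is finite for $\theta<\gamma$, and $\eta\pi(g^0)=\sigma^2$. Integrating $\partial_t(e^{\theta t}s_t)=(Q-a+\theta)e^{\theta t}s_t$ over $t$ gives the equation for $g^\theta$. ∎

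### 6.3 Proof of Proposition 3.5

We apply a Bochner identity in the manner of [5] to an auxiliary process. A positive definiteness condition like (3.2) is used in this way for continuum Glauber dynamics in [15]. Related inequalities for log-concave perturbations of product measures on $\mathbb R^J$ are proved in [2].

Let
$$\mathcal Lf(n)=\sum_{j\in\tilde J}\big(\beta_j(n)\nabla_jf(n)-\mu_j(n_j)\nabla_jf(n-e_j)\big).$$
Since $0<\beta_j\le\eta_j$ and $\nu(n)\beta_j(n)=\nu(n+e_j)\mu_j(n_j+1)$, this is a bounded irreducible generator, reversible for $\nu$. It satisfies
$$-\nu(F\,\mathcal Lf)=\sum_j\nu(\beta_j\,\nabla_jF\,\nabla_jf). \tag{6.5}$$
Let $\mathcal L^{(i)}$ be defined in the same way with $\beta_j(n+e_i)$ in place of $\beta_j(n)$. It is reversible for the measure $\beta_i\nu=\eta_i(S_ih)\pi$.

Take $f$ of finite support and put $u_i=\nabla_if$. Using $\nabla_iu_j=\nabla_ju_i$ we obtain
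$$\nabla_i\mathcal Lf=(\mathcal L^{(i)}-a_i)u_i+\sum_j(\nabla_i\beta_j)\,u_j .$$
With $F=\mathcal Lf$ in (6.5), this gives
$$\nu\big((\mathcal Lf)^2\big)=\sum_i\nu\big(\beta_iu_i\,(a_i-\mathcal L^{(i)})u_i\big)-\sum_{i,j}\nu\big(\beta_i(\nabla_i\beta_j)\,u_iu_j\big). \tag{6.6}$$
Now
$$-\beta_i\nabla_i\beta_j=\eta_i\eta_j\,\frac{S_ih\,S_jh-h\,S_iS_jh}{h^2}.$$
By (3.2), the last term of (6.6), taken with its sign, is nonnegative.

For the first term let $g=g_i^{\theta_i}(n_i)$. For real $u,u'$ and positive $g,g'$ we have $(u-u')^2\ge(u^2/g-u'^2/g')(g-g')$. Summing this over the edges of the Dirichlet form of $\mathcal L^{(i)}$ gives
$$-\nu\big(\beta_iu_i\,\mathcal L^{(i)}u_i\big)\ge-\nu\big(\beta_i\,(u_i^2/g)\,\mathcal L^{(i)}g\big).$$
The function $g$ is nondecreasing and depends only on $n_i$, and $\beta_i(n+e_i)\le\eta_i$. Therefore
$$(a_i-\mathcal L^{(i)})g\ge(a_i-Q_i)g=1+\theta_ig.$$
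With $\alpha_i=\theta_i+1/g_i^{\theta_i}(n_i)$ we have shown that $\nu((\mathcal Lf)^2)\ge\sum_i\nu(\beta_i\alpha_iu_i^2)$. By (6.5) and Cauchy–Schwarz,
$$\nu(F\,\mathcal Lf)^2\le\sum_i\nu\big(\beta_i(\nabla_iF)^2/\alpha_i\big)\cdot\nu\big((\mathcal Lf)^2\big).$$
The operator $\mathcal L$ is bounded and self-adjoint, and its kernel consists of the constants. So the functions $\mathcal Lf$ with $f$ of finite support are dense among the centered functions in $L^2(\nu)$. Letting $\mathcal Lf\to F-\nu(F)$ completes the proof. ∎

### 6.4 Proof of the upper bound in Proposition 4.4

We keep the notation $\nu,h,H,z_j$ from the proof of Theorem 4.2, and put $y_j=1-\sqrt{z_j}$. Let $E_j$ be conditional expectation under $\nu$ given $n_1,\dots,n_j$, and let $\Delta_j=E_j-E_{j-1}$. By the chain rule, $H=\sum_j\nu(H_j)$, where $H_j$ is the relative entropy with respect to $\pi_j$ of the conditional distribution $p$ of $n_j$ given $n_1,\dots,n_{j-1}$.

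Fix $j$ and $n_1,\dots,n_{j-1}$. Write $\rho=\rho_j$ and $\bar p(k)=\sum_{l\ge k}p(l)$. For a function $\phi$ of $n_j$, let $\mathcal A\phi(k)$ be its mean under $p$ given $n_j\ge k$. From $\nu(n+e_j)=\rho z_j(n)\nu(n)$ we get
$$\bar p(k+1)=\rho\,\zeta_k\,\bar p(k),\qquad\zeta_k=\mathcal A(E_jz_j)(k)\le1 .$$
View $p$ and the geometric distribution $\pi_j$ as sequences of Bernoulli trials. With $\ell(x)=x\log x-x+1$, this gives
$$H_j=\sum_k\bar p(k)\Big(\rho\,\ell(\zeta_k)+(1-\rho)\,\ell\big(1+m_j(1-\zeta_k)\big)\Big)\le2m_j\sum_k\bar p(k)\,(1-\sqrt{\zeta_k})^2 .$$
Here we used $\ell(\zeta)\le2(1-\sqrt\zeta)^2$ and $1-\zeta\le2(1-\sqrt\zeta)$ on $[0,1]$, and $\ell(1+x)\le x^2/2$ for $x\ge0$. By Jensen's inequality, $0\le1-\sqrt{\zeta_k}\le\mathcal A(E_jy_j)(k)$.

We have $\sum_k\bar p(k)\le1/(1-\rho)$ and $\bar p(k)\le p(k)/(1-\rho)$. Doob's maximal inequality for the filtration generated by $\min(n_j,k)$, $k\in\mathbb N$, gives $p((\mathcal A\phi)^2)\le4p(\phi^2)$. Splitting $E_jy_j=E_{j-1}y_j+\Delta_jy_j$ and using $m_j/(1-\rho)=\sigma_j^2$, we obtain
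$$H_j\le2\sigma_j^2\Big(E_{j-1}y_j+2\sqrt{E_{j-1}\big[(\Delta_jy_j)^2\big]}\Big)^2 .$$
By Minkowski's inequality,
$$\sqrt{H/2}\le\nu(\Sigma[y,y])^{1/2}+2\Big(\sum_j\sigma_j^2\,\nu\big((\Delta_jy_j)^2\big)\Big)^{1/2}. \tag{6.7}$$

Since $M$ is symmetric, every vector $x$ satisfies $\Sigma[x,x]\le\tau M[x,x]$ and $\sigma_j^2x_j^2\le\sigma_j^2(M^{-1})_{jj}M[x,x]\le\chi M[x,x]$. Apply the second bound to $x=\Delta_jy$. By orthogonality of martingale differences, the last sum in (6.7) is at most
$$\chi\sum_j\nu\big(M[\Delta_jy,\Delta_jy]\big)\le\chi\,\nu(M[y,y]).$$
By (2.4), reversibility and the inequality $4(\sqrt u-\sqrt v)^2\le(u-v)\log(u/v)$,
$$\nu(M[y,y])=\langle\sqrt h,-Q\sqrt h\rangle_\pi\le\tfrac14\langle\log h,-Qh\rangle_\pi=-H'/4 .$$
So $H\le-\frac12(\sqrt\tau+2\sqrt\chi)^2H'$. Since $H\le-\log\pi(0)\le\sum_jm_j$ at all times, Pinsker's inequality gives
$$2d(t)^2\le H(t)\le\Big(\sum_jm_j\Big)\exp\Big(-\frac{2t}{(\sqrt\tau+2\sqrt\chi)^2}\Big).$$
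The upper bound follows. ∎
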